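# How Few Cuts Suffice for Many Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given point sets $P_1,\dots,P_m$ in $\mathbb R^d$ and capacities $\mu_1,\dots,\mu_m$, Har-Peled and Jones asked for the fewest hyperplanes that leave at most $\mu_i$ points of $P_i$ in every cell. We determine the worst-case value of this optimum up to a logarithmic additive term. Let $r_i=\lceil |P_i|/\mu_i\rceil$, and let $\kappa$ be the larger of $\lceil\sum_i(r_i-1)/d\rceil$ and $\lceil\log_2\max_i r_i\rceil$. For disjoint sets in general position, $\kappa$ hyperplanes may be necessary, and $\kappa+O(\log\kappa)$ always suffice. The constant is independent of the dimension, the number of sets and the capacities. The proof is existential, and uses a ham-sandwich theorem for uneven cuts that needs no separation assumption.

## 1. Introduction

### 1.1. Motivation & the problem

A hyperplane in $\mathbb R^d$ has $d$ degrees of freedom. The Ham-Sandwich Theorem turns each of them into a useful cut, provided the cut is a bisection. We show that, when many hyperplanes are used, almost all of their degrees of freedom can be put to work whatever sizes are requested.

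**Example: Cutting into thirds.** Suppose each of $m$ sets must be broken into parts holding at most a third of it. A set needs two cuts, so one hopes for $2m/d$ hyperplanes. Repeated bisection produces quarters, and spends about $3m/d$. One would rather cut a third off $d$ sets at once, but this can be impossible. If two sets fill concentric balls of very different radii, every hyperplane meeting the small ball nearly bisects the large one.

**The specific problem.** The following is due to Har-Peled and Jones [HJ18].

**Problem 1.1.** Given finite sets $P_1,\dots,P_m\subset\mathbb R^d$ and integers $0<\mu_i<|P_i|$, find the fewest hyperplanes, avoiding the points, whose arrangement has at most $\mu_i$ points of $P_i$ in each cell, for every $i$.

An instance is *generic* if the sets are pairwise disjoint, and any $d+1$ or fewer points of their union are affinely independent. All logarithms are binary. Set
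$$r_i=\Bigl\lceil \frac{|P_i|}{\mu_i}\Bigr\rceil,\qquad r=\max_i r_i,\qquad w=\sum_i(r_i-1),\qquad \kappa=\max\bigl(\lceil w/d\rceil,\lceil\log r\rceil\bigr).$$
We call $r_i$ the *demand* of $P_i$, and $w$ the *work*. Sets placed on the moment curve need $\kappa$ hyperplanes (Lemma 2.1). The question is whether any generic instance is substantially worse.

### 1.2. Background

**Splitting many sets.** Har-Peled and Jones gave a logarithmic approximation for Problem 1.1; see [CQZ19, HZ22] for later algorithms. These results do not bound the optimum itself. For one set of $n$ points in general position and capacity one, Boland and Urrutia [BU95] showed that about $n/d+\log d$ hyperplanes suffice. For general capacities, repeated bisection rounds each demand up to a power of two, which can nearly double the work.

**Uneven cuts.** One hyperplane can cut prescribed fractions off $d$ sets if they are well separated [BHJ08, SZ10]. Frick and Wellner [FW23] give related strengthenings of the Ham-Sandwich Theorem for $d+1$ measures.

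**Equipartitions.** The Grünbaum–Hadwiger–Ramos problem asks when $k$ hyperplanes can divide each of $m$ measures into $2^k$ equal parts. The moment curve forces $kd\ge(2^k-1)m$ [Avi84, Ram96], and this condition is not always sufficient [Sob26, Fri26]. Cohomology modulo 2 gives equipartitions when $d$ is of order $2^km$ [MVZ06]. Even an optimal equipartition theorem, applied directly, would treat thirds as quarters.

### 1.3. Our results

For every generic instance we prove the following.

**(A) Small demands.** At most $\lceil w/d\rceil+\lceil\log r\rceil-1$ hyperplanes are needed (Theorem 3.2). In particular, if all demands are three, the worst-case optimum is $\lceil 2m/d\rceil$ or $\lceil 2m/d\rceil+1$, for all $m$ and $d$.

**(B) Exact values.** If $k,d\ge2$, $2^k>r$ and $w\le(1-r/2^k)(kd-41\cdot 2^kk\log d)$, then $k$ hyperplanes suffice (Theorem 5.2). If also $w>(k-1)d$, the worst-case optimum is exactly $k$. For fixed $k$ and $r$, as $d\to\infty$, the condition holds for all but a fraction $kr/2^k+o(1)$ of the integers $w\in((k-1)d,kd]$.

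**(C) All parameters.** At most $\kappa+O(\log\kappa)$ hyperplanes are needed, with an absolute constant (Theorem 5.3).

These upper bounds also hold for measures that vanish on hyperplanes. They hold for overlapping or degenerate point sets if the hyperplanes may pass through points, and such points are not counted. We do not claim an efficient algorithm.

**Sketch of the proof.** The concentric balls suggest a dichotomy. Either some hyperplane makes the desired uneven cut in $d$ of the sets, or one hyperplane cuts *all* the sets at least as evenly as desired. The first outcome does $d$ units of work. The second halves all demands without increasing the work. This gives (A).

To replace the sum in (A) by a maximum, we choose many hyperplanes at once. If every choice leaves an overfull cell, the overfull cells define an equivariant map into a simplicial complex. Its fixed-point sets have dimensions controlled by the work, with no rounding to powers of two. We map this complex into a sphere and apply a Borsuk–Ulam theorem for products of spheres. As we need explicit dependence on the number of factors, we include a proof of that tool.

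**Paper organization.** Section 2 has the lower bound and the reduction to measures. Section 3 proves (A), and Section 4 proves the topological tool. Section 5 uses only the statement of that tool, and proves (B) and (C).

## 2. Preliminaries

A *mass* is a finite Borel measure $\nu$ on $\mathbb R^d$ that vanishes on hyperplanes. Its total is $|\nu|$, its *demand* is $\lceil|\nu|\rceil$, and its *work* is $\lceil|\nu|\rceil-1$. Masses of total at most one are discarded. A set of hyperplanes *solves* a family of masses if each mass gives each cell measure at most one. The quantities $r,w,\kappa$ of a family are defined as before.

Once a hyperplane is chosen, a mass may be replaced by its restrictions to the two sides. This never increases the work, since $\lceil x\rceil+\lceil y\rceil\le\lceil x+y\rceil+1$.

We identify oriented hyperplanes with affine functions $h$ of unit norm. These form a sphere $S^d$, in which the two constant functions stand for making no cut. Let $h^+$ and $h^-$ be the sets where $h$ is positive and negative. The values $\nu(h^\pm)$ are continuous in $h$.

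**Lemma 2.1** (after [Avi84, Ram96]). *For every $d$ and all sizes and capacities, some generic instance needs at least $\kappa$ hyperplanes.*

*Proof.* Place the sets on disjoint arcs of the curve $(z,z^2,\dots,z^d)$. The arc of $P_i$ must be crossed at least $r_i-1$ times, and a hyperplane meets the curve at most $d$ times. Also, $k$ hyperplanes create at most $2^k$ cells. ∎

**Lemma 2.2.** *Suppose $k$ hyperplanes solve every family of masses in $\mathbb R^d$ with demands $r_1,\dots,r_m$. Then $k$ hyperplanes suffice for every generic instance with these demands. They suffice for every instance if points on the hyperplanes are not counted.*

*Proof.* Replace each $p\in P_i$ by a uniform ball of total $1/\mu_i$, and solve the resulting masses. Let $x_{p,\epsilon}$ be the fraction of the ball of $p$ with sign vector $\epsilon\in\{\pm\}^k$. Shrink the radius to zero along a sequence for which the hyperplanes and these fractions converge. In the limit,
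$$\sum_\epsilon x_{p,\epsilon}=1,\qquad \sum_{p\in P_i}x_{p,\epsilon}\le\mu_i,$$
and $x_{p,\epsilon}>0$ only if $\epsilon$ agrees with all nonzero signs of the hyperplanes at $p$. This proves the last claim.

For disjoint sets, integrality of bipartite flows assigns each point one such sign vector while respecting the capacities. In a generic instance the points on each hyperplane are affinely independent, so a small perturbation realizes the assigned signs. ∎

From now on we work with masses.

## 3. Choosing one hyperplane at a time

### 3.1. An uneven ham sandwich

**Lemma 3.1.** *Let $\nu_1,\dots,\nu_m$ be any number of masses in $\mathbb R^d$, and let $0<a_i\le|\nu_i|/2$. There is a hyperplane with at least one of the following properties.*

1. *For every $i$, both sides have $\nu_i$-measure at least $a_i$.*
2. *For at least $d$ indices $i$, one of the sides has $\nu_i$-measure exactly $a_i$.*

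*Proof.* Consider the even continuous functions
$$\lambda_i(h)=\min\bigl(\nu_i(h^+),\nu_i(h^-)\bigr)-a_i$$
on $S^d$. If the lemma fails, then at every $h$ some $\lambda_i$ is negative, and at most $d-1$ of them vanish. By compactness there is an $\eta>0$ such that, at every $h$, some $\lambda_i$ is below $-\eta$, and at most $d-1$ of them lie in $[-\eta,0]$.

Fix distinct levels $\tau_1,\dots,\tau_d\in(-\eta,0)$. Let $O_j$ be the open set where no $\lambda_i$ equals $\tau_j$. These $d$ sets cover $S^d$.

For $h\in O_j$, let $i$ be the least index with $\lambda_i(h)<\tau_j$. This index is locally constant on $O_j$. Since $\lambda_i(h)<0$, the difference $\nu_i(h^+)-\nu_i(h^-)$ is nonzero. Its sign $\sigma_j(h)$ is therefore locally constant and odd. Define
$$\Phi_j(h)=\sigma_j(h)\min_i|\lambda_i(h)-\tau_j|$$
on $O_j$, and $\Phi_j=0$ elsewhere. Then $(\Phi_1,\dots,\Phi_d):S^d\to\mathbb R^d$ is continuous, odd and nowhere zero. This contradicts the Borsuk–Ulam theorem. ∎

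### 3.2. Iterating the dichotomy

**Theorem 3.2.** *A family of masses in $\mathbb R^d$ with work $w$ and largest demand $r\ge2$ can be solved by $\lceil w/d\rceil+\lceil\log r\rceil-1$ hyperplanes.*

*Proof.* We use induction on the stated bound. If $r=2$, bisect the $w$ masses, $d$ at a time. Otherwise, scale each mass up so that its total equals its demand $r_i$, and apply Lemma 3.1 with $a_i=\lfloor r_i/2\rfloor$.

In case 1, split every mass. Both parts of $\nu_i$ have total at most $\lceil r_i/2\rceil$. Thus $\lceil\log r\rceil$ drops by one, and $w$ does not increase.

In case 2, split $d$ masses exactly into totals $\lfloor r_i/2\rfloor$ and $\lceil r_i/2\rceil$. Then $w$ drops by $d$, and $r$ does not increase.

In both cases the largest demand is still at least two, and one hyperplane has reduced the bound by at least one. ∎

## 4. A Borsuk–Ulam theorem for products of spheres

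The group $G=\{\pm\}^k$ acts on $(S^d)^k$ by changing signs. Let $V$ be the representation of $G$ on the real functions on $G$ with sum zero. Write $S(\cdot)$ for the unit sphere of a representation.

**Theorem 4.1.** *Let $k,d\ge2$ and $M\ge1$. If $kd\ge2^k(M+40k\log d)$, there is no continuous $G$-equivariant map $(S^d)^k\to S(V^{\oplus M})$.*

Let $\delta=2^k-1$. Let $\Delta\in\mathbb F_2[x_1,\dots,x_k]$ be the product of the $\delta$ nonzero linear forms. We write $\mathbb Z_2$ for the 2-adic integers, and $x^N$ for the sequence $x_1^N,\dots,x_k^N$.

We show that an equivariant map forces certain coefficients of a polynomial to be highly divisible by two, and then that they are not. The first step follows the use of complex oriented Euler classes by Astey and Davis for two factors [Ast80, Dav84]. The second is a 2-adic relative of the constant term theorem of [DvdK98]. It borrows the twisted logarithmic complexes of [ESV92] and the control of denominators in [AKR06].

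### 4.1. From a map to divisibility

We use Morava $E$-theory $\mathsf E$ of height $k$ over $\mathbb F_2$; see [HKR00]. It is a multiplicative, even periodic, complex oriented cohomology theory with the following properties.

* Its coefficient ring is $\mathsf E^0=\mathbb Z_2[[u_1,\dots,u_{k-1}]]$. Put $u_0=2$ and $u_k=1$. The doubling series of its 2-typical formal group law satisfies $[2](z)\equiv u_jz^{2^j}$ modulo $(u_0,\dots,u_{j-1},z^{2^j+1})$.
* The law is homogeneous of degree one for the $\mathbb Z/\delta$-grading in which its variables have degree one and $u_j$ has degree $1-2^j$.
* We have $\mathsf E^1(BG)=0$ and
$$A:=\mathsf E^0(BG)=\mathsf E^0[[x_1,\dots,x_k]]/([2](x_1),\dots,[2](x_k)).$$
The complex character indexed by $\alpha\subseteq\{1,\dots,k\}$ has Euler class $x_\alpha$, the formal group sum of the $x_i$ with $i\in\alpha$.

Thus $V\otimes\mathbb C$ has Euler class $e=\prod_{\alpha\ne\emptyset}x_\alpha$. The ring in the next lemma is Drinfeld's ring of level structures [Dri74], and we follow his construction.

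**Lemma 4.2.** *There are a quotient ring $D$ of $A$ and an element $c\in A$ with the following properties.*

1. *$D$ is a regular local ring with regular parameters $x_1,\dots,x_k$.*
2. *The element $c$ kills the kernel of $A\to D$. In $D$, both $c$ and $e$ are unit multiples of $2$.*
3. *$D=\mathbb Z_2[[x_1,\dots,x_k]]/(2-\theta)$, where $\theta=\theta_1+\theta_2+\cdots$, each $\theta_j$ is homogeneous of degree $j\delta$, and $\theta_1\equiv\Delta\pmod 2$.*

*Proof.* Start with $D_0=\mathsf E^0$. Suppose $D_{j-1}$ is a complete regular local ring with parameters $x_1,\dots,x_{j-1},u_{j-1},\dots,u_{k-1}$, in which these $x_i$ are roots of $[2](z)$. The $x_\alpha$ with $\alpha\subseteq\{1,\dots,j-1\}$ are then roots too. They are distinct modulo the square of the maximal ideal. Hence
$$[2](z)=\pi_j(z)q_j(z),\qquad \pi_j(z)=\prod_{\alpha\subseteq\{1,\dots,j-1\}}(z-x_\alpha).$$
Modulo $(x_1,\dots,x_{j-1})$, this gives successively $u_0,\dots,u_{j-2}\equiv0$, and then $q_j(0)\equiv u_{j-1}$. So $D_j=D_{j-1}[[x_j]]/(q_j(x_j))$ is regular, with $x_j$ replacing $u_{j-1}$ as a parameter. Take $D=D_k$.

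The map $A\to D$ is a composition of $k$ quotient maps. The kernel of the $j$th is generated by $q_j(x_j)$, and so is killed by $\pi_j(x_j)$. Hence $c=\prod_j\pi_j(x_j)$ kills the whole kernel. The difference $x_j-x_\alpha$ is a unit times the formal difference, which is $x_{\alpha\cup\{j\}}$. Thus $c$ is a unit times $e$. By Weierstrass preparation, $[2](z)$ is a unit times $\prod_\alpha(z-x_\alpha)$ over $D$. Comparing linear terms shows that $2$ is a unit times $e$.

The map $\mathbb Z_2[[x]]\to D$ is onto. By the previous paragraph, $2$ is the image of a series $\theta$ whose lowest homogeneous part has degree $\delta$ and reduces to $\Delta$. All $\pi_j$ and $q_j$ are homogeneous modulo $\delta$, so $D$ inherits the grading, and we may replace $\theta$ by its part of degree $0$ modulo $\delta$. Finally, $\mathbb Z_2[[x]]/(2-\theta)\to D$ is a surjection of $k$-dimensional regular local rings, and so is an isomorphism. ∎

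**Lemma 4.3.** *Let $f=\theta_1$. If there is a $G$-map $X=(S^{2N-1})^k\to S(V^{\oplus2L})$, then for every $t\ge1$,*
$$f^{L+k+3t}\in(2^t,x^N)\subset\mathbb Z_2[x_1,\dots,x_k].$$

*Proof.* The map gives a nowhere zero section of a complex bundle with Euler class $e^L$. So $e^L$ vanishes in $\mathsf E^0(X/G)$.

Write $X=\prod S(U_i)$, where $U_i$ is the sum of $N$ copies of the $i$th complex sign character. Smash together the cofibre sequences $S(U_i)_+\to S^0\to S^{U_i}$ and apply the Thom isomorphism. This gives a spectral sequence of $A$-modules from the Koszul homology $H_j(x^N;A)$ to $\mathsf E^*(X/G)$. Its edge map is $A/(x^N)\to\mathsf E^0(X/G)$. The kernel of this map has a filtration with at most $k$ steps, each a subquotient of some $H_j$ with $j>0$.

Multiplication by $c$ factors as $A\to D\to A$, and $x^N$ is a regular sequence in $D$. So $c$ kills every such $H_j$. It follows that $c^ke^L\in(x^N)A$, and hence $2^{L+k}\in(x^N)D$.

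Thus $2-\theta$ divides $2^{L+k}$ in $\mathbb Z_2[x]/(x^N)$. This ring is free over $\mathbb Z_2$, and $\theta$ is nilpotent in it. So $\sum_n2^{L+k-n-1}\theta^n$ has integral coefficients there. Its part of degree $j\delta$ is $2^{L+k-j-1}p_j$, where
$$p_j=\sum_n 2^{j-n}\sum_{j_1+\dots+j_n=j}\theta_{j_1}\cdots\theta_{j_n}.$$
Taking $j=L+k+t-1$ gives $p_j\in(2^t,x^N)$.

A term with $n=j-a$ has at least $j-2a$ factors $\theta_1$. Therefore $p_j=f^j(1+z)$ with $z\in\sum_{a\ge1}(2/f^2)^a\,\mathbb Z_2[x]$. Modulo $2^t$, the polynomial $f$ is not a zero divisor, and the geometric series shows that $f^{2t}(1+z)^{-1}$ is a polynomial. So $p_j$ divides $f^{j+2t}$ modulo $2^t$. ∎

### 4.2. The divisibility fails

We use the de Rham–Witt complex $W_t\Omega^\bullet$ of a smooth variety over $\mathbb F_2$. Write $[u]$ for the multiplicative lift of a function $u$, and $\mathrm{dlog}\,u=\mathrm d[u]/[u]$. The following facts are from [Ill79, Chapter I, §§1–3].

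**(W1)** It is a functorial sheaf of strictly graded-commutative differential algebras over $\mathbb Z/2^t$, vanishing above the dimension. In degree zero it consists of the Witt vectors of length $t$, and for $t=1$ it is the de Rham complex. Its terms are quasi-coherent over the Witt vectors: inverting $u$ amounts to inverting $[u]$. They are finite extensions of locally free sheaves, so sections extend across codimension two.

**(W2)** For $\mathbb F_2[y_1^{\pm1},\dots,y_n^{\pm1}]$, it is a direct sum of subcomplexes $C_t(\beta)$ over *weights* $\beta\in\mathbb Z[1/2]^n$. Weights add under products, and are preserved by the surjections $W_t\Omega\to W_{t-1}\Omega$. For integral $\beta$, the complex $C_t(\beta)$ is $[y]^\beta$ times the exterior algebra over $\mathbb Z/2^t$ on the $\mathrm{dlog}\,y_j$, and $\mathrm d$ is multiplication by $\sum\beta_j\,\mathrm{dlog}\,y_j$. For other $\beta$, it is acyclic and killed by $2^{t-1}$.

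**(W3)** The complex of $\mathbb F_2[y_1,\dots,y_n]$ is a weight-graded subcomplex with nonnegative weights. It contains $C_t(\beta)$ if all $\beta_j>0$. The kernel of restriction to $y_j=0$ is its part with $\beta_j>0$.

Since $[u]^{2^t}$ is closed, inverting $u$ commutes with taking cohomology.

Let $n=k-1$. Let $Y$ be obtained from $\mathbb P^n_{\mathbb F_2}$ by blowing up all rational points, then the strict transforms of all rational lines, and so on. The complement of $U=\{\Delta\ne0\}$ in $Y$ is a normal crossings divisor $B$. Its components $B_F$ are indexed by the proper nonzero subspaces $F$ of linear forms. The order of a ratio $\ell/\ell'$ along $B_F$ is $\mathbf 1_{\ell\in F}-\mathbf 1_{\ell'\in F}$. The variety $Y$ is covered by principal open subsets of $\mathbb A^n$ on which $B=\{y_1\cdots y_n=0\}$, where $y_j=\ell_j/\ell_{j+1}$ for a basis $\ell_1,\dots,\ell_k$ of linear forms; see [DP95].

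A *logarithmic form* is an integer combination of products of $n$ forms $\mathrm{dlog}(\ell/\ell')$. We use the following result of Große-Klönne [GK05, §2].

**(GK)** The sheaves $\Omega_Y^i(\log B)$ have no higher cohomology, and every global section of $\Omega^n_Y(\log B)$ is a logarithmic form.

**Lemma 4.4.** *Let $s\ge1$ and $t=k\lfloor\log(k\delta s)\rfloor+1$, and suppose $ks>t$. If $f\in\mathbb Z_2[x]$ reduces to $\Delta$, then $f^{ks-t-1}\notin(2^t,x^{\delta s+1})$.*

*Proof.* Consider the function $g=\Delta^{ks}/(x_1\cdots x_k)^{\delta s}$ on $Y$. If $F$ has dimension $\rho$ and contains $a$ of the variables, then
$$\operatorname{ord}_{B_F}g=s\bigl(k(2^\rho-1)-\delta a\bigr)\le k\delta s.$$
Call $F$ *coordinate* if $a=\rho$. In that case the order is nonpositive, because $(2^\rho-1)/\rho$ increases with $\rho$.

**Twisted complexes.** Let $K_t$ be the kernel of $W_t\Omega_Y^\bullet\to\bigoplus_FW_t\Omega^\bullet_{B_F}$. For a divisor $Z$ supported on $B$, with local equation $\varphi$, put $K_t(Z)=[\varphi]^{-1}K_t$. Suppose $Z$ has coefficients $z_j$ in a chart. By (W3), $K_t(Z)$ is a localization of the sum of the $C_t(\beta)$ with $\beta_j>-z_j$ for all $j$. In particular it is a complex, and its cohomology sheaves can be computed weight by weight. Note that $K_t^n=W_t\Omega_Y^n$, and that logarithmic forms are sections of $K_t^n(B)$.

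**Generators.** Put $Z=B-\operatorname{div}g$. We claim that every class in the hypercohomology group $\mathbb H^n(Y,K_j(Z))$ is represented by $[g]\eta$ with $\eta$ logarithmic.

For $j=1$, this follows from (GK), since $K_1^i(Z)=g\,\Omega^i_Y(\log B)$. For $j>1$, multiplication by $2^{j-1}$ induces a map from $K_1(Z)$ to the kernel of the surjection $K_j(Z)\to K_{j-1}(Z)$. It is an isomorphism in integral weights, and both sides are acyclic in the other weights. We get an exact sequence
$$\mathbb H^n(K_1(Z))\xrightarrow{\,2^{j-1}\,}\mathbb H^n(K_j(Z))\to\mathbb H^n(K_{j-1}(Z)),$$
and the claim follows by induction.

**A form with few poles.** Let $\omega=\bigwedge_{i<k}\mathrm{dlog}(x_i/x_k)$, and let $Z_0$ be the sum of the coordinate components of $B$. We claim that $\omega$ is a section of $K^n_t(Z_0)$. By (W1), it suffices to show that $\omega$ is regular at the generic point of each non-coordinate $B_F$.

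Let $I=\{i:x_i\in F\}$. If $I$ is empty, the ratios $x_i/x_k$ are units there. Otherwise choose $i_0\in I$ and $j_0\notin I$, so that $\varphi=x_{i_0}/x_{j_0}$ is a local equation of $B_F$. Then
$$\omega=\pm\,\mathrm{dlog}\,\varphi\ \wedge\bigwedge_{i\in I\setminus\{i_0\}}\mathrm{dlog}\frac{x_i}{x_{i_0}}\ \wedge\bigwedge_{j\notin I\cup\{j_0\}}\mathrm{dlog}\frac{x_j}{x_{j_0}}.$$
The last two factors are regular. As $F$ is not coordinate, the functions $x_j/x_{j_0}$ in the last factor satisfy a nontrivial affine relation on $B_F$. By dimension, that factor restricts to zero on $B_F$, so it lies in $K_t$. By the weight description, multiplication by $\mathrm{dlog}\,\varphi$ preserves $K_t$. This proves the claim.

**Moving the form.** Let $Z_1=\min(Z_0,Z)$. It differs from $Z_0$ only on non-coordinate components. So every weight of $K_t(Z_0)/K_t(Z_1)$ has $0<\beta_j\le k\delta s$ for some $j$. For integral $\beta$, contraction with the $j$th basis vector shows that $\beta_j$ kills the cohomology of $C_t(\beta)$. Hence each of the $k$ cohomology sheaves of the quotient is killed by $2^{\lfloor\log(k\delta s)\rfloor}$, and its hypercohomology is killed by $2^{t-1}$.

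The class of $2^{t-1}\omega$ therefore comes from $\mathbb H^n(K_t(Z_1))$. Map it to $\mathbb H^n(K_t(Z))$, and restrict to the affine variety $U$. We obtain a logarithmic form $\eta$ such that
$$\xi=2^{t-1}\omega-[g]\eta$$
is exact on $U$.

**Comparing constant terms.** Pull $\xi$ back to $\{\Delta\ne0\}\subset\mathbb A^k$. The form $[\Delta]\eta$ is regular on $\mathbb A^k$, so $\xi$ is regular on the torus $\{x_1\cdots x_k\ne0\}$. We now use weights with respect to $x_1,\dots,x_k$.

Map $\mathbb Z_2[x]$ to the Witt vectors $W_t(\mathbb F_2[x])$ by $x_i\mapsto[x_i]$. Two Witt vectors with the same first component have the same $2^t$th power, and their difference has zero $t$th power. So the closed function $[\Delta]^{2^t}$ is the image of $\prod_{\alpha\neq\emptyset}(\sum_{i\in\alpha}x_i)^{2^t}$. Its lexicographically leading term is a monomial with coefficient one. It thus acts injectively on the weight-graded module of forms on the torus modulo exact forms. Hence $\xi$ is already exact on the torus. Since $\mathrm d$ vanishes in weight zero, $\xi$ has no part of weight zero.

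Suppose the lemma fails. Expanding a power of $[\Delta]=f+([\Delta]-f)$ shows that $[\Delta]^{ks-1}$ lies in the ideal generated by the $[x_i]^{\delta s+1}$. Then every weight of
$$[g]\eta=[x_1\cdots x_k]^{-\delta s}\cdot[\Delta]^{ks-1}\cdot[\Delta]\eta$$
has a positive coordinate. So the weight zero part of $\xi$ is $2^{t-1}\omega$, which is nonzero by (W2). This is a contradiction. ∎

*Proof of Theorem 4.1.* Set $N=\lfloor(d+1)/2\rfloor$, $L=\lceil M/2\rceil$ and $s=\lfloor(N-1)/\delta\rfloor$, and take $t$ from Lemma 4.4. The hypothesis gives $d\ge2^k$, and so
$$t\le2k\log d+1,\qquad ks\ge M/2+20k\log d-2k\ge L+k+4t+1.$$
A map as in the theorem yields a map as in Lemma 4.3. As $N\ge\delta s+1$, we get $f^{ks-t-1}\in(2^t,x^{\delta s+1})$, contradicting Lemma 4.4. ∎

## 5. Choosing many hyperplanes at once

For $k,d\ge2$, let
$$M=\lfloor kd/2^k-40k\log d\rfloor.$$
For $\mathbf h\in(S^d)^k$ and $\epsilon\in G$, let $\mathbf h^\epsilon$ be the cell with sign vector $\epsilon$.

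### 5.1. Avoiding overfull cells

**Lemma 5.1.** *Suppose $M\ge1$.*

1. *Any $M$ masses can be simultaneously divided into $2^k$ equal parts by $k$ hyperplanes.*
2. *A family with demands at most $R<2^k$ and work $w\le M(2^k-R)$ can be solved by $k$ hyperplanes.*

*Proof.* For part 1, the numbers $\nu_i(\mathbf h^\epsilon)-|\nu_i|/2^k$ define a $G$-map to $V^{\oplus M}$. It has a zero by Theorem 4.1.

For part 2, let $\Sigma$ be the simplicial complex on $\{1,\dots,m\}\times G$ whose faces have at most $r_i-1$ vertices with first coordinate $i$, for each $i$. Suppose no $\mathbf h$ solves the family. Give the vertex $(i,\epsilon)$ the value $\max(0,\nu_i(\mathbf h^\epsilon)-1)$. These values are never all zero, and at most $r_i-1$ of them are positive for each $i$. Normalizing gives a $G$-map $(S^d)^k\to\Sigma$.

A point of $\Sigma$ fixed by a subgroup $H$ has coordinates that are constant on the cosets of $H$. So $\Sigma^H$ is empty unless $|H|<R$, and in that case
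$$\dim\Sigma^H\le\frac{w}{|H|}-1\le M\Bigl(\frac{2^k}{|H|}-1\Bigr)-1=\dim S(V^{\oplus M})^H.$$

We now apply the standard equivariant extension argument [tD87]. Subdivide $\Sigma$ barycentrically, and treat the orbits of simplices in order of dimension. The boundary of a $q$-simplex with stabilizer $H$ has already been mapped into $S(V^{\oplus M})^H$. This sphere has dimension at least $q$, so the map extends over the simplex, and by equivariance over its orbit. We obtain a $G$-map $\Sigma\to S(V^{\oplus M})$, and the composition contradicts Theorem 4.1. ∎

**Theorem 5.2.** *Let $k,d\ge2$ and $2^k>r$. A family of masses in $\mathbb R^d$ with largest demand $r$ and work*
$$w\le\Bigl(1-\frac r{2^k}\Bigr)\bigl(kd-41\cdot2^kk\log d\bigr)$$
*can be solved by $k$ hyperplanes.*

*Proof.* The right side is at most $M(2^k-r)$, so Lemma 5.1 applies. ∎

### 5.2. The worst case for all parameters

**Theorem 5.3.** *Every family of masses in $\mathbb R^d$, and every generic instance of Problem 1.1, can be solved by $\kappa+O(\log\kappa)$ hyperplanes, where the constant is absolute. For every $d$ and all sizes and capacities, some generic instance needs at least $\kappa$ hyperplanes.*

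*Proof.* By Lemmas 2.1 and 2.2, only the upper bound for masses remains. Theorem 3.2 covers $\kappa=1$. For $\kappa\ge2$, set
$$b=\lceil\log\kappa\rceil,\qquad k=\lceil\log r\rceil-4b,\qquad R=2^{k-b}.$$
If $k\le400b$, then $\log r=O(b)$, and Theorem 3.2 again suffices. So assume $k>400b$.

**The parameters.** We have $k\le\kappa$, $w\le\kappa d$ and $r\le\min(2^\kappa,2\kappa d)$. It follows that $\kappa\le R\le2^k\le d$ and $2^kk\le2r/\kappa^3$. If $d\le4^\kappa$, then $r\log d\le4\kappa^2d$. Otherwise $r\log d\le\sqrt d\log d\le2d$. In both cases $2^kk\log d\le4d$. Therefore
$$2^kM\ge(k-161)d\ge kd/2,\qquad MR\le d.\tag{5.1}$$

**Reducing the demands.** A mass of total greater than $R$ has work at least $R$, so there are at most $w/R\le d$ such masses. Bisect them all with one hyperplane, and repeat. After at most $5b$ hyperplanes, all demands are at most $R$, and the work is still at most $w$.

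Call a mass *heavy* if its demand now exceeds $\kappa$, and *light* otherwise. Let $w'$ be the work of the heavy masses. We show that $k$ more hyperplanes leave a family with demands at most $\kappa$ and work at most $(\kappa-k+164)d$.

**Case 1: $w'\le M(2^k-R)$.** Start with the heavy masses, and add light masses as long as the work stays at most $M(2^k-R)$. Solve the chosen masses by Lemma 5.1(2). If any mass is left over, the chosen work exceeds $M(2^k-R)-\kappa$. By (5.1) this is at least $(k-163)d$, as required.

**Case 2: $w'>M(2^k-R)$.** There are at most $w/\kappa\le d$ heavy masses. So the sum $T$ of their totals satisfies $w'\le T\le w'+d$. Choose integers $\rho_1,\dots,\rho_M$, as equal as possible, with sum $\lceil(T+MR)/2^k\rceil$. They are positive by the case assumption. By (5.1), each is at most $\lceil2(\kappa+3)/k\rceil\le\kappa$.

Pack the heavy masses into $M$ bins of sizes $2^k\rho_j$, closing a bin when the next mass does not fit. A closed bin has less than $R$ unused space, and $\sum_j(2^k\rho_j-R)\ge T$. So all the heavy masses fit. Replace the masses in each bin by their sum, which only makes the task harder.

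By Lemma 5.1(1), $k$ hyperplanes divide the $j$th sum into $2^k$ masses of total at most $\rho_j$, for all $j$. Their work is at most
$$2^k\sum_j(\rho_j-1)\le T+MR+2^k-2^kM\le w'-(k-164)d.$$
Adding back the light masses gives the required bounds.

**Finishing.** Theorem 3.2 solves the remaining family with at most $\kappa-k+164+b$ hyperplanes. In total we used at most $\kappa+6b+164$. ∎

## 6. Open problems

We do not know whether the additive term in Theorem 5.3 can be replaced by a constant. We also do not know whether the factor $1-r/2^k$ in Theorem 5.2 is needed. The first case to decide is whether two hyperplanes can cut each of $m$ masses into parts of at most a third, in dimension $(1+o(1))m$. Finally, can $(1+o(1))\kappa$ hyperplanes be found in time polynomial in both the number of points and the dimension?
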